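# Reward Learning with a Black-Box Policy Optimizer: Optimal Scaling Laws in Feedback and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward learning collects noisy human evaluations of selected policies and optimizes a model fitted to them. In the doubly nonparametric framework of Bhatia, Guo and Steinhardt (2023), with spectral decay exponent $\beta$, one call to a policy optimizer and $n$ passive queries give excess risk $n^{-\beta/(2\beta+4)}$. This guarantee assumes that the learner can obtain feasible policies along the leading eigendirections, and they ask what is possible without that assumption. We answer this question when feasible policies can be found only through the optimizer, in $k$ sequential rounds of polynomially many parallel calls. For every $\beta>0$, the minimax excess risk is, up to logarithmic factors,

$$n^{-\frac{\beta}{2(\beta+2)}}+\big(n^{\beta}k^{3\beta+2}\big)^{-\frac{\beta}{2(\beta+1)(\beta+2)}}+k^{-\frac{\beta(3\beta+1)}{2(\beta+1)}}.$$

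The assumption can therefore be removed, but keeping the original rate takes $\tilde\Theta(n^{1/(3\beta+2)})$ rounds instead of one. The middle term gives the rate at which extra feedback can replace rounds of optimization. The lower bounds allow adaptive feedback and arbitrary estimators, while the matching algorithm uses passive feedback and a linear estimator.

## 1 Introduction

A human can evaluate a policy only after someone has produced it. For tasks such as locomotion or summarization, the set of implementable policies has no explicit description. We access it by specifying a reward and running a policy optimizer. Many such runs can proceed in parallel, but a run that depends on earlier results has to wait for them.

Bhatia et al. (2023) model rewards and policies as elements of two Reproducing Kernel Hilbert Spaces (RKHSs) and derive a scaling law in the number of human queries. Their Assumption 1 places a feasible policy along each eigendirection of a known operator. Their algorithm takes these policies as available and calls the optimizer once, at the end. We study their open question of removing this assumption. Without it, informative policies must be discovered before they can be queried.

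**Framework.** We keep their model of rewards and feedback, and make the policy set accessible only through an exact optimizer. The learner has $n$ human queries and $k$ rounds of parallel optimizer calls. We determine the best excess risk that can be guaranteed for all policy sets.

When the policy set is known, kernel bandit methods need no such regularity assumption (Camilleri et al., 2021; Whitehouse et al., 2023), and very few batches of feedback suffice (Li and Scarlett, 2022). These methods maximize a confidence width over the set, which a policy optimizer does not do. In finite dimensions, exploration bases can be built from linear optimization calls (Awerbuch and Kleinberg, 2008; Hazan and Karnin, 2016), including calls to a policy optimizer (Mhammedi et al., 2023). Those constructions are sequential. Statistical lower bounds for general action sets (Maiti et al., 2026; Ma and Scarlett, 2026) treat the set as known.

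**Sharpness of the bounds.** Our upper and lower bounds agree up to logarithmic factors for all $n$, $k$ and $\beta$. Table 1 lists the three regimes.

| Regime | Minimax excess risk | Case $\beta=1$ |
|---|---|---|
| $n\le k^{3\beta+2}$ | $n^{-\frac{\beta}{2(\beta+2)}}$ | $n^{-1/6}$ |
| $k^{3\beta+2}\le n\le k^{3\beta+4}$ | $(n^\beta k^{3\beta+2})^{-\frac{\beta}{2(\beta+1)(\beta+2)}}$ | $(nk^5)^{-1/12}$ |
| $n\ge k^{3\beta+4}$ | $k^{-\frac{\beta(3\beta+1)}{2(\beta+1)}}$ | $k^{-1}$ |

*Table 1. Rates up to logarithmic factors. The first row is the rate that Bhatia et al. (2023, Corollary 2) obtain under their regularity assumption.*

**Contributions.** We construct policy sets that force the second and third rows of Table 1. The lower bound in the first row is standard. We then give one algorithm that attains all three rows. The closest techniques come from parallel convex optimization, particularly Nemirovski (1994) and Bubeck et al. (2019). Section 4.3 describes what we take from that literature.

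## 2 Framework: Reward learning with a policy oracle

Let $M:\mathbb H_\pi\to\mathbb H_r$ be a known compact map between the policy and reward RKHSs, with $\|M\|\le1$. The value of policy $\pi$ under reward $r$ is $\langle r,M\pi\rangle$. The policy set $C_\pi$ and the true reward lie in the respective unit balls. Let $\zeta_1\ge\zeta_2\ge\dots>0$ be the eigenvalues of $M^*M$. The *power law* with exponent $\beta>0$ is the condition $\zeta_j\asymp j^{-\beta}$.

**Coordinates.** Write $x=M\pi$ and the true reward $\theta$ in the left singular basis of $M$. The value becomes $\langle x,\theta\rangle$ with $|\theta|\le1$. The policy set becomes an arbitrary nonempty set

$$X\subseteq\mathcal E=\Big\{x\in\ell_2:\sum_j x_j^2/\zeta_j\le1\Big\},$$

which we take to be closed. We identify $\mathbb R^d$ with the first $d$ coordinates.

**Two oracles.** The reward oracle maps a *query* $x$ to $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. The optimizer is a measurable map that sends a *probe* $u\in\ell_2$ to a policy $\mathsf{opt}(u)\in\arg\max_{x\in X}\langle x,u\rangle$.

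The learner may be randomized, and knows neither $X$ nor $\theta$. In each of $k$ rounds it submits at most $m$ probes and observes the returned policies exactly. It can query returned policies at any time, at most $n$ times in total. It finally outputs a returned policy $\hat x$. These are the only policies it knows to be feasible. Each choice may depend on all earlier observations.

**Objective.** We study the minimax excess risk

$$\Delta^*(n,k,m)=\inf_{\text{learner}}\ \sup_{X,\mathsf{opt},\theta}\ \mathbb E\Big[\max_{x\in X}\langle x,\theta\rangle-\langle\hat x,\theta\rangle\Big].$$

The letter $c$ denotes a positive universal constant that may differ between occurrences. We write $\ell=\lceil\log(500k^2m)\rceil$.

## 3 Algorithm: Query selection via smoothed probes

Let $h(u)=\max_{x\in X}|\langle x,u\rangle|$. The two probes $\pm u$ yield a point $x(u)\in X\cup(-X)$ with $\langle x(u),u\rangle=h(u)$. A query to a negated policy is simulated by negating the response. For a finite-rank operator $N$ and a bounded operator $E$, define

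$$w(N)=\mathbb E\,h(Ng),\qquad \|E\|_h=\sup_{|v|\le1}h(Ev).$$

Here and below $g,g'$ are independent standard Gaussian sequences. An *$(\omega,\eta)$-splitting* of an operator $L$ is a decomposition $L=N+E$ with $w(N)\le\omega$ and $\|E\|_h\le\eta$.

We maintain splittings of $L=V^{-1/2}$, where $V$ is the regularized design matrix. When $V$ grows to $V^+$, we *carry* a splitting forward by multiplying it on the right by $V^{1/2}(V^+)^{-1/2}$. This does not increase $\omega$ or $\eta$ (Appendix A).

Let $\Lambda=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. The algorithm has $S=2|\Lambda|\lceil2\log n\rceil$ stages. Each uses $k_0=\lfloor(k-1)/S\rfloor$ rounds and selects at most $n_0=\lfloor n/S\rfloor$ queries.

> **Algorithm 1: One stage**
>
> **Input:** $V\succeq I$, a splitting $N+E$ of $L=V^{-1/2}$, and a dimension $d$.
>
> Let $Q$ be the orthogonal projection onto $L\mathbb R^d$. Set $s=(\log n)/k_0$, $\gamma^2=2d/n_0$, $\delta^2=2d/k_0$, $\sigma=2s\delta$ and $A=T=I$. Repeat $k_0$ times:
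>
> 1. Put $Y=(1-s)A+sT$. In one round, obtain $x(u)$ for $2n^4$ independent draws of $u=LYQg+\sigma Ng'$.
> 2. Put $T'=T$ and scan the results in order. If a result $a$ has $|QT'La|>\gamma$, append $a$ to the query list and replace $T'$ by $(T'^{-1}+Laa^\top L)^{-1}$. Stop after $n^3$ consecutive results without an append.
> 3. If $\|(T'-T)Q\|_F\le\delta$, replace $A$ by $(1-s)A+sT'$. In either case set $T=T'$.
>
> **Output:** $A$, $Q$ and $V^+=V+\sum aa^\top$, summed over the appended policies.

Lemma 2 in Appendix B gives an explicit formula that uses $A$ and $Q$ to *refine* any splitting of $V^{-1/2}$ into a splitting of $(V^+)^{-1/2}$.

> **Algorithm 2: Passive reward learning**
>
> **Input:** dimensions $J$ and $D$.
>
> 1. For each $\lambda\in\Lambda$, start from $V=\lambda I$. Form two splittings of $V^{-1/2}$, with $N$ equal to its restriction to $\mathbb R^D$ and to $\mathbb R^J$ respectively.
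>    - Run $\lceil2\log n\rceil$ stages with $d=D$, refining the first splitting after each.
>    - Run $\lceil2\log n\rceil$ stages with $d=J$, refining the second splitting after each.
>    - Every stage takes the first splitting as input. The splitting that is not refined is carried forward.
> 2. Query all listed policies $a_i$, obtaining responses $y_i$. Let $\Sigma=\sum_i a_ia_i^\top$. For each $\lambda$, carry the second splitting forward to $L_\lambda=(\lambda I+\Sigma)^{-1/2}=N_\lambda+E_\lambda$.
> 3. Let $R_\lambda=\lambda L_\lambda(2\lambda I+\Sigma)^{-1}$, except that $R_\lambda=L_\lambda$ for the largest $\lambda$. Set $\hat\theta=\sum_\lambda N_\lambda R_\lambda\sum_i y_ia_i$.
>
> **Output:** $\mathsf{opt}(\hat\theta)$.

The estimator is ridge regression, decomposed across regularization scales with the parts $E_\lambda$ removed. All queries are fixed before any response is seen.

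**Theorem 1 (Excess risk for arbitrary policy sets).** *There is a universal constant $c$ with the following property. Let $n\ge3$, $c\log^3n\le k\le n$, $m\ge4n^4$, $J\ge1$ and $1\le D\le k^3/(c\log^8n)$. On every instance, Algorithm 2 has expected excess risk at most*

$$c\log^6n\left(\sqrt{\zeta_J}+\frac J{\sqrt n}+\sqrt{\frac{J\zeta_D}k}+D\sqrt{\frac J{nk^3}}\right).$$

The proof is in Appendix B. The first two terms are the usual bias and variance. The third comes from the directions beyond the first $D$, where the probes are not smoothed. The fourth is the cost of smoothing in $D$ directions with only $n$ queries. The next section shows that these last two costs are unavoidable.

## 4 Lower bounds and scaling laws

Both of our constructions hide one valuable policy $x^*$ among decoys of little or no true value. Under every probe that the learner can form, some decoy scores at least as well as $x^*$, so the optimizer never returns $x^*$. The proofs are in Appendix C, and they also apply to convex policy sets.

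### 4.1 Warm-up: unlimited feedback

Take $k$ balls in random subspaces of $\mathbb R^D$, with slowly decreasing radii. Each round reveals at most one new ball. The true reward is orthogonal to all of them, so feedback is useless. The policy $x^*$ lies in a smaller space $\mathbb R^J$, where the ellipsoid $\mathcal E$ allows it to be much longer than the decoys.

**Proposition 1 (Lower bound for unlimited feedback).** *Let $D=384k^3\ell$. For all $n$ and all $J\le D$,*

$$\Delta^*(n,k,m)^2\ge c\min\Big\{\zeta_J,\ \frac{J\zeta_D}{k\ell}\Big\}.$$

### 4.2 Limited feedback

The warm-up needs about $k^3$ dimensions, which forces the decoys to be short. When $n$ is finite, a decoy may carry a signal that is too weak to detect. We use this freedom to fit the construction into fewer dimensions. It has three parts.

- *Carriers* of rank $J$ mask every probe in $\mathbb R^J$. A probe can cancel a known carrier through a component outside $\mathbb R^J$.
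- Each carrier has a group of low-rank *guards*. They respond to that cancelling component and must be discovered one at a time.
- A *wall* responds strongly to probes with a large component in undiscovered directions. It is thin in the directions that would reveal the reward, and its constraints are arranged so that probing it does not disclose those directions.

**Theorem 2 (Lower bound for limited feedback).** *Let $q$ be an integer with $k^{1/3}\le q\le k$, let $J=768q^3\ell$, and let $D\ge\max\{8kJ/q,\ k^2\ell\}$ be an integer. Then*

$$\Delta^*(n,k,m)^2\ge c\min\Big\{\zeta_J,\ \frac{J\zeta_{2D}}{k\ell},\ \frac{JD^2}{nk^3\ell^2}\Big\}.$$

These quantities correspond to the first, third and fourth terms of Theorem 1. Specializing to the power law gives the main result.

**Corollary 1 (Scaling law for power-law decay).** *Suppose $\zeta_j\asymp j^{-\beta}$, and define*

$$J_\star=\min\Big\{n^{\frac1{\beta+2}},\ \big(n^\beta k^{3\beta+2}\big)^{\frac1{(\beta+1)(\beta+2)}},\ k^{\frac{3\beta+1}{\beta+1}}\Big\}.$$

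*There is a constant $C$, depending only on the spectrum, such that for all $n\ge3$, $k\ge1$ and $m\ge4n^4$,*

$$C^{-1}(\ell J_\star)^{-\beta/2}\le\Delta^*(n,k,m)\le C(\log n)^CJ_\star^{-\beta/2}.$$

*The lower bound holds for every $m\ge1$.*

For polynomial $m$, the rate $\tilde O(n^{-\beta/(2\beta+4)})$ thus takes $\tilde\Theta(n^{1/(3\beta+2)})$ rounds. With polylogarithmically many rounds, no polynomial rate in $n$ is possible.

For example, take $\beta=1$ and ignore logarithms. Risk $\varepsilon$ is attainable exactly when $n\ge\varepsilon^{-6}$, $k\ge\varepsilon^{-1}$ and $nk^5\ge\varepsilon^{-12}$. No learner can minimize both resources at once.

### 4.3 Comparison with parallel convex optimization

Nemirovski (1994) proved a lower bound of $\tilde\Omega(d^{1/3})$ rounds for convex minimization in dimension $d$, using random pieces that are revealed one per round. Balkanski and Singer (2018) and Diakonikolas and Guzmán (2019) developed this approach, and our decreasing radii follow it. Bubeck et al. (2019) reached $\tilde\Omega(d^{1/2})$ by adding a wall function, which is the source of our wall. Our wall must also be uninformative to a second, noisy oracle. That requirement leads to the partial-sum constraints in Appendix C.

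Algorithm 1 builds on Gaussian smoothing (Duchi et al., 2012) and on reusing Gaussian samples at nearby points (Bubeck et al., 2019; Carmon et al., 2023; Chakrabarty et al., 2023). Its averaging step resembles accelerated level methods (Lan, 2015). Its stopping rule is the usual conversion of a mistake bound into a generalization bound (Angluin, 1988). Gaussian width was used as a design criterion by Katz-Samuels et al. (2020).

Our exponents do not follow by substituting an effective dimension into these results. Risk $\varepsilon$ involves $J=\varepsilon^{-2/\beta}$ relevant coordinates. By Corollary 1, it takes $J^{(\beta+1)/(3\beta+1)}$ rounds with unlimited feedback and $J^{(\beta+2)/(3\beta+2)}$ rounds with minimal feedback, up to logarithms. Both exponents exceed $1/3$ and tend to $1$ as $\beta\to0$. Coordinates that are too small to affect the risk can still hold decoys.

## 5 Discussion

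With black-box access to the policy set, the regularity assumption of Bhatia et al. (2023) is worth polynomially many rounds of policy optimization. Corollary 1 gives that cost for every feedback budget.

We have not optimized the logarithmic factors or the number of parallel calls. The upper bound assumes an exact optimizer and exact linear algebra, and extending it to approximate optimizers is a natural next step. It would also be useful to know which structured policy sets, such as those arising from particular dynamics, escape the lower bounds.

## A Technical details

**Splittings.** Since $X\subseteq\mathcal E$, we have $h(u)\le|u|$ for all $u$, and $h(u)\le\sqrt{\zeta_d}\,|u|$ when $u\perp\mathbb R^d$. We also have

$$w(NB)\le\|B\|\,w(N),\qquad\|EB\|_h\le\|B\|\,\|E\|_h,\qquad\|N\|_h\le\sqrt{\pi/2}\;w(N).\tag{1}$$

For the first inequality, take $\|B\|\le1$. Then $Ng$ is distributed as $NBg$ plus an independent centered Gaussian, and Jensen's inequality applies. The second is immediate. The third follows from $\mathbb E|\langle x,Ng\rangle|=\sqrt{2/\pi}\,|N^\top x|$.

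If $L$ is invertible and $L'L'^\top\preceq LL^\top$, then $L^{-1}L'$ is a contraction. By (1), right multiplication by it turns an $(\omega,\eta)$-splitting of $L$ into one of $L'$.

**Concentration.** Let $W:\mathbb R^r\to\mathbb R^d$ be a uniformly random isometry, let $v$ be fixed and let $0<\epsilon<1$. By Dasgupta and Gupta (2003, Lemma 2.2),

$$\Pr\Big(\big||W^\top v|^2-\tfrac rd|v|^2\big|>\epsilon\tfrac rd|v|^2\Big)\le2e^{-r\epsilon^2/12}.\tag{2}$$

If $z\in\mathbb R^r$ has a rotation-invariant law and $v\in\mathbb R^r$ is fixed, then by Ball (1997, Lemma 2.2),

$$\Pr\big(|\langle z,v\rangle|>\sqrt{2\ell/r}\,|z||v|\big)\le2e^{-\ell}.\tag{3}$$

## B Proof of the upper bound

For $c$ large enough, the hypotheses of Theorem 1 give $n_0\ge1$, $s\le1$ and

$$3s\sqrt{D/k_0}\le1/2.\tag{4}$$

### B.1 Analysis of one stage

**Budget.** Throughout a stage, $0\preceq T'\preceq T\preceq I$ and $|La|\le1$. By the Sherman–Morrison formula, an append lowers $\operatorname{tr}(QT'Q)$ by

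$$\frac{|QT'La|^2}{1+a^\top LT'La}>\frac{\gamma^2}2=\frac d{n_0}.$$

This trace starts at $d$, so a stage makes at most $n_0$ appends. Each scan therefore stops within $(n_0+1)n^3\le2n^4$ results. Algorithm 2 respects all three budgets.

**Successful rounds.** Call a round *successful* if its final $T'$ satisfies

$$\Pr\big(|QT'L\,x(u)|>\gamma\big)\le n^{-2}$$

for a fresh probe $u$ from that round's distribution. Each value of $T'$ is tested on results not yet scanned. A value that violates this condition survives $n^3$ tests with probability at most $e^{-n}$. At most $n+k\le2n$ values are tested in the whole algorithm. Hence all rounds are successful with probability at least $1-2ne^{-n}$.

**Lemma 1.** *If the input of a stage is an $(\omega,\eta)$-splitting and all its rounds are successful, then $0\prec A\preceq I$, $(V^+)^{-1}\preceq LAL$, and*

$$w(LAQ)\le\frac{3d}{\sqrt{n_0}}+3\sqrt{\frac d{k_0}}\,(\eta+s\omega).$$

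*Proof.* The operator $A$ is a convex combination of values of $T$, which decrease from $I$. The final value satisfies $LTL=(V^+)^{-1}$. This gives the two operator inequalities and shows that $A$ is invertible.

In each round put $H=(T'-T)Q$. Since $0\preceq T-T'\preceq I$, we have $\|H\|_F^2\le\operatorname{tr}(Q(T-T')Q)$. These traces sum to at most $d$. So at least $k_0/2$ rounds have $\|H\|_F\le\delta$ and update $A$.

Fix such a round and let $A'=(1-s)A+sT'$. Holding all operators fixed and using fresh Gaussians, define

$$Z(B)=LBQg+\sigma Ng',\qquad\phi(B)=\mathbb E\,h(Z(B)).$$

Since $A'=Y+s(T'-T)$ and $L=N+E$,

$$Z(A')=\xi+sEHg,\qquad\text{where }\ \xi=LYQg+\sigma N\Big(g'+\frac{Hg}{2\delta}\Big).$$

The likelihood ratio of $(g,\,g'+Hg/2\delta)$ with respect to $(g,g')$ has second moment

$$\mathbb E\exp\Big(\frac{|Hg|^2}{4\delta^2}\Big)=\det\Big(I-\frac{H^\top H}{2\delta^2}\Big)^{-1/2}\le\sqrt2.$$

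Let $x'=x(\xi)$. By Cauchy–Schwarz and success of the round, $\Pr(|QT'Lx'|>\gamma)\le2^{1/4}/n\le\gamma^2$. Since $|QT'Lx'|\le1$, we get $\mathbb E|QT'Lx'|^2\le2\gamma^2$. Therefore

$$\mathbb E\langle x',Z(T')\rangle\le\sqrt{2\gamma^2d}+\sigma\omega=2d/\sqrt{n_0}+\sigma\omega.$$

Next, $h(\xi)=\langle x',\xi\rangle$ and $h(EHg)\le\eta|Hg|$, so

$$h(Z(A'))\le\langle x',Z(A')\rangle+2s\eta|Hg|.$$

Substituting $Z(A')=(1-s)Z(A)+sZ(T')$ and taking expectations gives

$$\phi(A')\le(1-s)\phi(A)+s\big(2d/\sqrt{n_0}+\sigma\omega+2\eta\delta\big).$$

Initially $\phi(I)\le\sqrt d+\sigma\omega$, and $(1-s)^{k_0/2}\le n^{-1/2}$. The final $A$ thus satisfies

$$\phi(A)\le\sqrt{d/n}+2d/\sqrt{n_0}+2\delta(s\omega+\eta).$$

Jensen's inequality gives $w(LAQ)\le\phi(A)$, which proves the lemma. ∎

**Lemma 2 (Refinement).** *Let $N+E$ be any $(\omega,\eta)$-splitting of $L$, not necessarily the input of the stage. Put $B=(I+QAQ)^{-1}QA^{1/2}$ and $G=A^{1/2}-AQB$. Then*

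$$LA^{1/2}=(LAQ+N)B+\big[EB+L(I-Q)G\big]$$

*is a splitting with parameters*

$$\Big(\frac{\omega+w(LAQ)}2,\ \ \frac\eta2+\sqrt{\zeta_d}\,\|L\|\Big).$$

*Right multiplication by $(LA^{1/2})^{-1}(V^+)^{-1/2}$ gives a splitting of $(V^+)^{-1/2}$ with the same parameters.*

*Proof.* We have $QG=QA^{1/2}-QAQB=B$. Hence $A^{1/2}=AQB+B+(I-Q)G$, which gives the identity.

With $F=QA^{1/2}$, we can write $B=(I+FF^\top)^{-1}F$ and $G=A^{1/2}(I+F^\top F)^{-1}$. So $\|B\|\le1/2$ and $\|G\|\le1$. The range of $L(I-Q)$ is orthogonal to $\mathbb R^d$, because $(I-Q)L$ vanishes on $\mathbb R^d$. The parameters now follow from (1). The last claim follows from $(V^+)^{-1}\preceq LAL$ and Appendix A. ∎

### B.2 Proof of Theorem 1

Suppose that all rounds are successful, and fix $\lambda$. The two splittings start with parameters $(\sqrt d,\sqrt{\zeta_d/\lambda})$, for $d=D$ and $d=J$. Since $\|L\|\le\lambda^{-1/2}$, Lemma 2 keeps their second parameters at most $2\sqrt{\zeta_d/\lambda}$.

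**First splitting.** By Lemmas 1 and 2 and inequality (4), a stage with $d=D$ replaces $\omega$ by at most

$$\tfrac34\omega+\tfrac12\big(3D/\sqrt{n_0}+6\sqrt{D\zeta_D/k_0}\big).$$

After $\lceil2\log n\rceil$ stages, $\omega\le7D/\sqrt{n_0}+12\sqrt{D\zeta_D/k_0}$.

**Second splitting.** Insert this bound into Lemma 1 and use (4) again. Every stage with $d=J$ satisfies

$$w(LAQ)\le\Omega:=\frac{3J}{\sqrt{n_0}}+12\sqrt{\frac{J\zeta_D}{k_0}}+21D\log n\sqrt{\frac J{n_0k_0^3}}.$$

Each refinement replaces the first parameter $\omega$ of the second splitting by at most $(\omega+\Omega)/2$. It follows that $N_\lambda+E_\lambda$ is a $(2\Omega,\,2\sqrt{\zeta_J/\lambda})$-splitting of $L_\lambda$.

**Bias and variance.** Given the design, $\sum_iy_ia_i$ is distributed as $\Sigma\theta+\Sigma^{1/2}g$. For all but the largest $\lambda$,

$$L_\lambda R_\lambda=(\lambda I+\Sigma)^{-1}-(2\lambda I+\Sigma)^{-1}.$$

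The sum therefore telescopes to $\sum_\lambda L_\lambda R_\lambda=(I+\Sigma)^{-1}$, and

$$\hat\theta-\theta=\sum_\lambda N_\lambda R_\lambda\Sigma^{1/2}g-\sum_\lambda E_\lambda R_\lambda\Sigma\theta-L_1^2\theta.$$

We have $\|R_\lambda\Sigma^{1/2}\|\le1$ and $\|R_\lambda\Sigma\|\le\sqrt\lambda$, using $\|\Sigma\|\le n$ for the largest $\lambda$. By (1), $h(L_1^2\theta)\le\|L_1\|_h\le3\Omega+2\sqrt{\zeta_J}$. Altogether,

$$\mathbb E\,h(\hat\theta-\theta)\le c\,|\Lambda|\,(\Omega+\sqrt{\zeta_J}).$$

The excess risk of $\mathsf{opt}(\hat\theta)$ is at most $2h(\hat\theta-\theta)$. Unsuccessful rounds add at most $4ne^{-n}\le c/\sqrt n$. Substituting $n_0\asymp n/\log^2n$ and $k_0\asymp k/\log^2n$ proves the theorem. ∎

## C Proofs of the lower bounds

### C.1 Hiding a policy

Draw a random decoy set $X_0$ with optimizer $\mathsf{opt}_0$, a policy $x^*$ and a unit vector $\theta$, such that $X_0\cup\{x^*\}\subseteq\mathcal E$. The *null run* of a learner uses the optimizer $\mathsf{opt}_0$ and the reward $0$. Denote its queries by $a_i$.

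**Lemma 3.** *Suppose that the null run of every learner satisfies the following.*

1. *$\mathbb E\sum_i\langle a_i,\theta\rangle^2\le1/4$.*
2. *With probability at least $1/2$, every probe $u$ has $\langle x^*,u\rangle\le\langle\mathsf{opt}_0(u),u\rangle$, and the output has $\langle x^*-\hat x,\theta\rangle\ge\varepsilon$.*

*Then $\Delta^*(n,k,m)\ge\varepsilon/4$.*

*Proof.* Change the reward from $0$ to $\theta$ and keep $\mathsf{opt}_0$. By the chain rule and condition 1, the KL divergence from the null joint law of instance and transcript to the new one is at most $1/8$. By Pinsker's inequality, the event in condition 2 still has probability at least $1/4$.

Now add $x^*$ to the policy set, and let the optimizer return it only when it is strictly better than $\mathsf{opt}_0(u)$. On that event the run is unchanged, so its excess risk is at least $\varepsilon$. The same optimizer is valid for the convex hull of $X_0\cup\{x^*\}$. ∎

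In both constructions, $X_0$ is the union of an ordered list of compact convex pieces. The map $\mathsf{opt}_0$ selects the first piece that attains the maximum and returns its maximizer of least norm.

### C.2 Proof of Proposition 1

**Construction.** Let $\epsilon=1/(2k)$ and $r=48k^2\ell$, so that $D=8kr$. Draw independent uniform $r$-dimensional subspaces $F_1,\dots,F_k$ of $\mathbb R^D$. Piece $i$ is the ball in $F_i$ of radius $\rho_i=\sqrt{\zeta_D}\,(1-(i-1)\epsilon)$.

Independently draw $z$ uniformly from the unit sphere of $\mathbb R^J$. Set

$$x^*=Rz,\qquad R^2=\min\{\zeta_J,\ J\zeta_D/(128k\ell)\}.$$

Let $\theta$ be the normalized projection of $z$ onto the orthogonal complement of $F=\sum_iF_i$. All decoys have value zero, so condition 1 of Lemma 3 holds.

**Probes.** Consider an *ideal run* with reward $0$, in which round $i$ is answered using only pieces $1,\dots,i$. Its probes in round $i$ are independent of $F_i,\dots,F_k$ and $z$. We may assume that they lie in $\mathbb R^D$.

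Apply (2), (3) and a union bound. With probability at least $1-2km(k+1)e^{-\ell}\ge7/8$, every probe $u$ in every round $i$ satisfies

$$|P_{F_j}u|^2\in(1\pm\epsilon)\frac{|u|^2}{8k}\ \ \text{for all }j\ge i,\qquad|\langle z,u\rangle|\le\sqrt{2\ell/J}\,|u|.$$

Here $P_{F_j}$ is the orthogonal projection onto $F_j$. For $j>i$ we have $\rho_j\sqrt{1+\epsilon}\le\rho_i\sqrt{1-\epsilon}$, so no later piece beats piece $i$. On this event the ideal and null runs coincide. Moreover, piece $i$ scores at least $\frac18\sqrt{\zeta_D/k}\,|u|\ge\langle x^*,u\rangle$.

**Value of the hidden policy.** By rotation invariance, $\mathbb E|P_Fz|^2\le1/8$. Markov's inequality gives $\langle x^*,\theta\rangle\ge R/2$ with probability at least $5/6$. Lemma 3 now applies with $\varepsilon=R/2$. ∎

### C.3 Proof of Theorem 2

**Random directions.** Set $K=\lceil k/q\rceil$, $r=768q^2\ell$ and $\epsilon=1/(8q)$. Then

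$$J=qr,\qquad k\le Kq\le2k,\qquad r\ge384K\ell,\qquad D\ge4KJ,\qquad r\epsilon^2/12=\ell.$$

Work in the first $J+D\le2D$ coordinates. Write vectors as $(a,b)$, where $a$ has $J$ coordinates and $b$ has $D$.

For $i\le K$ and $j\le q$, draw isometries $U_i:\mathbb R^J\to\mathbb R^D$ and $V_{ij}:\mathbb R^r\to\mathbb R^D$ as disjoint column blocks of a uniformly random orthogonal matrix. They occupy $2KJ\le D/2$ columns. Independently draw matrices $S_{ij}\in\mathbb R^{r\times J}$, each uniform among those with orthonormal rows.

List the pairs in the order

$$(U_1,I),\ (V_{11},S_{11}),\dots,(V_{1q},S_{1q}),\ (U_2,I),\ (V_{21},S_{21}),\dots$$

Call the $p$-th pair $(W_p,S_p)$, and let $d_p\in\{J,r\}$ be the number of columns of $W_p$. Define the partial sums $\Phi_p=\sum_{p'\le p}W_{p'}S_{p'}$, and let $\Phi$ be the full sum.

**Decoys.** Let $\mu=43\sqrt{K^3J/D}$, and let $\rho>0$ be a scale chosen below. The first piece is the wall

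$$\mathcal W=\Big\{(0,\rho\mu y):\ |y|\le1,\ \ |\Phi_p^\top y|^2\le\frac8D\sum_{p'\le p}d_{p'}\ \text{ for all }p\Big\}.$$

The other pieces are indexed by $(i,j)$ in lexicographic order. Piece $(i,j)$ is the symmetric convex set with support function $\rho f_{ij}$, where

$$f_{ij}(a,b)=\alpha_i\Big(\big|a-\sqrt K\,U_i^\top b\big|+\tau_j\sqrt{Kq}\,\big|S_{ij}U_i^\top b-V_{ij}^\top b\big|\Big),$$

$$\alpha_i=1-\frac{i-1}{2K},\qquad\tau_j=3-\frac jq.$$

The first summand is the carrier and the second is the guard.

**Hidden policy and reward.** Independently draw $z$ uniformly from the unit sphere of $\mathbb R^J$. Set

$$R=\rho\sqrt{J/(8\ell)},\qquad x^*=(Rz,0),\qquad\bar\theta=(z,\Phi z/\sqrt K),\qquad\theta=\bar\theta/|\bar\theta|.$$

We have $\mu^2\le ck^3\ell/D\le ck$ and $f_{ij}(u)\le8\sqrt{Kq}\,|u|$. So every decoy has norm at most $c\rho\sqrt k$. Choose

$$\rho^2=c_0\min\Big\{\frac{\ell\zeta_J}J,\ \frac{\zeta_{2D}}k,\ \frac{D^2}{nk^3\ell}\Big\}$$

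with a sufficiently small universal constant $c_0$. Then all policies lie in $\mathcal E$, and $16n\mu^2\rho^2/D\le1/4$. It remains to verify Lemma 3 with $\varepsilon=R/10$.

**Step 1: Feedback is uninformative.** Orthogonality of the column blocks gives $U_i^\top\Phi=I$ and $V_{ij}^\top\Phi=S_{ij}$. Hence $f_{ij}(\bar\theta)=0$, and every piece $(i,j)$ is orthogonal to $\bar\theta$.

A point of the wall has $|\Phi^\top y|^2\le16KJ/D$. So every decoy $x$ satisfies

$$\mathbb E_z\langle x,\bar\theta\rangle^2\le16\mu^2\rho^2/D.\tag{5}$$

The null run is independent of $z$, and $|\bar\theta|\ge1$. Condition 1 follows.

By (5), Chebyshev's inequality and $D\ge4KJ$,

$$\Pr\big(|\langle\hat x,\bar\theta\rangle|>R/2\big)\le\frac{512\mu^2\ell}{DJ}\le\frac{32\cdot43^2K\ell}{J^2}\le\frac18.$$

The last step uses $J\ge384K\ell$ and $J\ge5000$. Also $\mathbb E|\bar\theta|^2=3$, so $|\bar\theta|\le5$ with probability at least $7/8$. Thus $\langle x^*-\hat x,\theta\rangle\ge R/10$ with probability at least $3/4$.

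It now suffices to show that, with probability at least $7/8$, no probe of the null run prefers $x^*$ to all decoys.

**Step 2: The ideal run.** Label the rounds by the first $k$ indices $(i,j)$. In round $(i,j)$, call a pair *known* if it precedes $(V_{ij},S_{ij})$ in the list. In particular, $U_i$ is known.

The ideal run has reward $0$. It answers round $(i,j)$ using the pieces up to $(i,j)$ and a *relaxed wall*, which keeps only the constraints indexed by known pairs. By induction, the probes of that round depend only on the known pairs, the learner's randomness and the noise. Condition on these and fix one probe $(a,b)$.

Steps 3 and 4 use at most $13Kq$ events from (2) and (3) for this probe. Each fails with probability at most $2e^{-\ell}$. So they hold for all probes with probability at least $1-52k^2me^{-\ell}\ge7/8$.

**Step 3: The wall reveals nothing.** Let $(0,\rho\mu y)$ be the least-norm maximizer in the relaxed wall. It is fixed by the conditioning. We show by induction on $p$ that $y$ also satisfies each remaining constraint.

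Condition on all pairs before $p$ and put $v=\Phi_{p-1}^\top y$. By induction, $|v|^2\le16KJ/D$. The isometry $W_p$ is uniform in a space of dimension at least $D/2$, and it is independent of $S_p$. In particular, $W_p^\top y$ is rotation invariant. The events from (2) and (3) give

$$|W_p^\top y|^2\le\frac{4d_p}D,\qquad|S_pv|^2\le\frac{2d_p}J|v|^2\le\frac{32Kd_p}D,$$

$$|\langle S_pv,W_p^\top y\rangle|\le\sqrt{2\ell/r}\;|S_pv|\,|W_p^\top y|.$$

Consequently,

$$|\Phi_p^\top y|^2-|v|^2=2\langle S_pv,W_p^\top y\rangle+|W_p^\top y|^2\le\Big(32\sqrt{K\ell/r}+4\Big)\frac{d_p}D\le\frac{8d_p}D.$$

This completes the induction. The true and relaxed walls therefore have the same maximum and the same least-norm maximizer.

Let $b_\perp$ be the component of $b$ orthogonal to the ranges of the known $W_p$. If it is nonzero, then $b_\perp/|b_\perp|$ satisfies all the relaxed constraints. So the wall scores at least $\rho\mu|b_\perp|$.

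**Step 4: Later pieces and $x^*$ stay hidden.** Let $D'\ge D/2$ be the dimension of the orthogonal complement of the known ranges. Put

$$v=\sqrt K\,U_i^\top b,\qquad\nu=\sqrt{KJ/D'}\;|b_\perp|.$$

First consider a piece $(i,j')$ with $j'\ge j$. The vectors $\sqrt q\,S_{ij'}v$ and $\sqrt{Kq}\,V_{ij'}^\top b$ are independent and rotation invariant. By (2), their squared norms lie in $(1\pm\epsilon)|v|^2$ and $(1\pm\epsilon)\nu^2$. By (3), their inner product is at most $\epsilon$ times the product of their norms in absolute value. Hence

$$\sqrt{Kq}\,\big|S_{ij'}U_i^\top b-V_{ij'}^\top b\big|\in(1\pm\epsilon)\sqrt{|v|^2+\nu^2}.$$

For $j'>j$ we have $\tau_{j'}(1+\epsilon)\le\tau_j(1-\epsilon)$, so $f_{ij'}(a,b)\le f_{ij}(a,b)$. Since $\tau_j(1-\epsilon)\ge1$, we also get

$$f_{ij}(a,b)\ge\alpha_i\big(|a-v|+|v|\big)\ge\alpha_i|a|.\tag{6}$$

Next consider a piece $(i',j')$ with $i'>i$. Each of $U_{i'}$, $U_{i'}S_{i'j'}^\top$ and $V_{i'j'}$ is a uniform isometry into the complement of the known ranges. By (2), each of

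$$\sqrt K\,|U_{i'}^\top b|,\qquad\sqrt{Kq}\,|S_{i'j'}U_{i'}^\top b|,\qquad\sqrt{Kq}\,|V_{i'j'}^\top b|$$

is at most $\sqrt2\,\nu$. So $f_{i'j'}(a,b)\le\alpha_{i+1}|a|+10\nu$. There are two cases.

- If $20K\nu\le|a|$, this is at most $\alpha_i|a|$. By (6), piece $(i,j)$ scores at least as much.
- Otherwise it is at most $30K\nu\le\mu|b_\perp|$. By Step 3, the wall scores at least as much.

Thus $\mathsf{opt}_0$ gives the ideal answer to every probe, and the ideal and null runs coincide. Finally, (3) and (6) give

$$\langle x^*,(a,b)\rangle\le R\sqrt{2\ell/J}\,|a|=\rho|a|/2\le\rho f_{ij}(a,b).$$

Together with Step 1, condition 2 of Lemma 3 holds with probability at least $5/8$. Therefore $\Delta^*(n,k,m)\ge R/40$, which is the stated bound. ∎

### C.4 Proof of Corollary 1

Constants in this proof may depend on the spectrum. Put $D_\star=\min\{k^3,(nk^2)^{1/(\beta+2)}\}$, so that

$$J_\star=\min\big\{n^{1/(\beta+2)},\ (kD_\star^\beta)^{1/(\beta+1)}\big\}.$$

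**Upper bound.** Replacing $k$ by $\min\{k,n\}$ does not change $J_\star$. If $k<c\log^3n$, the claim follows from $\Delta^*\le2$.

Otherwise apply Theorem 1 with $J=\lceil J_\star\rceil$ and $D=\lceil D_\star/(c'\log^8n)\rceil$, for a large constant $c'$. We have

$$\frac{J_\star^2}n\le J_\star^{-\beta},\qquad\frac{J_\star D_\star^2}{nk^3}\le\frac{J_\star D_\star^{-\beta}}k\le J_\star^{-\beta}.$$

So all four terms are at most $J_\star^{-\beta/2}$, up to constants and powers of $\log n$.

**Lower bound for $n\le k^{3\beta+2}$.** This is the standard hypercube argument. Choose $J\asymp n^{1/(\beta+2)}$ with $4n\zeta_J\le J^2$. Let $X$ be the ball of radius $\sqrt{\zeta_J}$ in $\mathbb R^J$, and draw $\theta$ uniformly from $\{\pm J^{-1/2}\}^J$.

The KL divergence for flipping coordinate $j$ is $\frac2J\mathbb E\sum_ia_{ij}^2$. Its average over $j$ is at most $2n\zeta_J/J^2\le1/2$. By Pinsker's inequality, the output $\sqrt{\zeta_J}\,v$ has $v_j\theta_j\le0$ for at least a quarter of the coordinates in expectation. Its excess risk is

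$$\sqrt{\zeta_J}\,(1-\langle v,\theta\rangle)\ge\sqrt{\zeta_J}\,|v-\theta|^2/2,$$

which has mean at least $\sqrt{\zeta_J}/8$.

**Lower bound for $k^{3\beta+2}\le n\le k^{3\beta+4}$.** Here $D_\star^{\beta+2}=nk^2$ and $J_\star^{\beta+1}=kD_\star^\beta$. It follows that $k^2\le D_\star\le k^3$ and $k\le J_\star\le k^3$. Moreover,

$$D_\star^{2(\beta+1)}\ge D_\star^\beta k^{3\beta+4}=(J_\star k^3)^{\beta+1},$$

so $D_\star\ge\sqrt{J_\star k^3}\ge kJ_\star^{2/3}$. Theorem 2 therefore applies with $q=\lceil J_\star^{1/3}\rceil$ and $D=\lceil25000\,\ell D_\star\rceil$. Each of its three terms is at least a constant times $(\ell J_\star)^{-\beta}$.

**Lower bound for $n\ge k^{3\beta+4}$.** Apply Proposition 1 with $J=\lceil\ell J_\star\rceil$. Since $J_\star^{\beta+1}=k^{3\beta+1}$, both of its terms are of order $(\ell J_\star)^{-\beta}$. ∎
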